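# Traps That No Width Removes: Convergence of Layer-wise Training to Strict Saddles of Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep linear networks have no spurious local minima, and first-order methods are expected to avoid saddle points from a random start. It is therefore natural to expect that layer-wise training by block coordinate gradient descent (BCGD), with the optimal learning rate in each step, almost surely finds a global minimum. We prove that this is false, and that no amount of width repairs it. Let $d$ be the smaller of the input and output dimensions. For almost every data set, every depth at least $4d$ and every sufficiently large width, each of the $2^d-d-2$ non-optimal critical predictors of rank at least two attracts an open set of initializations. The iterates converge linearly, and their limit is a *strict* saddle. The same holds for every sufficiently small constant learning rate and for Armijo backtracking, whereas end-to-end gradient descent avoids strict saddles for almost every constant learning rate. The failure already occurs for a product of four $2\times2$ matrices, which we verify in exact arithmetic. Wide networks of depth two have no such traps, and a conservative learning rate removes them at every depth.

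*Keywords:* deep linear neural networks; layer-wise training; block coordinate gradient descent; exact line search; strict saddle points

## 1. Introduction

The usual explanation for the success of gradient methods on non-convex losses has two parts. The loss should have no spurious local minima, and a randomly initialized method should not converge to a saddle point.

Deep linear networks (DLNs) are the main test case for this explanation. Their local minima are global [11, 12], and their saddles have been classified [1, 5]. Gradient descent (GD) finds a global minimum from suitable initializations [3, 6], and with high probability when the network is wide [9, 10]; see [22] for a recent result at depth two. Gradient flow and small-step GD avoid the strict saddles of a DLN [4, 17]. Almost sure convergence of gradient flow to a global minimum was conjectured in [8].

Layer-wise training updates one weight matrix at a time. Shin [18] analyzed it for DLNs in the form of block coordinate gradient descent (BCGD). Since the loss is quadratic in each layer, the best learning rate for a step has a closed form. With this *optimal learning rate* the method needs no tuning, and in the experiments of [18] it is much faster than tuned GD. The convergence to a global minimum proved there requires an orthogonal-like initialization, together with a small initial error or a scalar output. This leaves the basic question open: *does layer-wise training with the optimal learning rate find a global minimum from almost every initialization, at least when the network is wide?*

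The theory of saddle avoidance suggests a positive answer. Cyclic block methods avoid strict saddles when a constant step lies below a global Lipschitz threshold [13, 19], and so does randomized coordinate descent [7]. Lee et al. [14] raised the question of greedily chosen step sizes. Muşat and Boumal proved avoidance for GD with a stabilized backtracking rule and with almost every constant step [15], and for certain prescribed step sequences [16]. None of these results covers a block method with exact line search.

In this paper, we answer the question in the negative. On almost every data set, in every sufficiently deep and wide DLN, every non-optimal critical predictor of rank at least two attracts an open set of initializations (Theorem 3.1). Training may, for instance, learn the two weakest singular components of the target and miss all the others. The limits are strict saddles, so the obstruction is unrelated to the flat saddles that make the conjecture of [8] difficult. It also differs from the example in [15, Remark 6], where one exceptional step size maps an open set exactly onto a saddle of a constructed function. To our knowledge, these are the first examples in which cyclic BCGD with exact line search converges to strict saddles with positive probability.

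Next, we show that constant learning rates and backtracking fail in the same way (Theorem 3.3), and that depth four and width two are enough for failure (Theorem 3.4). Lastly, we identify two situations in which the traps are absent (Propositions 3.5 and 3.6).

The mechanism is as follows. Exact line search responds only to the directions in which the gradient is currently large. A small zigzagging residual can therefore set all the learning rates, and make them far too large for directions in which the gradient is nearly zero. For GD, a direction of negative curvature is unstable at any step size. A *sequence* of large block steps, however, can act as a feedback controller that stabilizes all such directions at once. Our construction borrows the planar zigzag of steepest descent [2] and pole placement from control theory [21].

Section 2 introduces the setting. Section 3 states the results and describes the dynamics near a saddle. Section 4 works out the small example. The remaining proofs are in the appendices.

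## 2. Setup and Preliminary

Consider weights $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ and a common hidden width $n_1=\dots=n_{L-1}=n$. Write $W_{b:a}=W_b\cdots W_a$, an empty product being the identity. For data $X\in\mathbb R^{n_0\times m}$ and $Y\in\mathbb R^{n_L\times m}$, the loss is
$$\mathcal L(\theta)=\tfrac12\|W_{L:1}X-Y\|_F^2 .$$
We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|$ for the spectral norm. The Euclidean norm of a vector or tuple is $|\cdot|$.

### 2.1. Critical points of the $L_2$ loss

Let $W^*=YX^\dagger$ and $d=\min\{n_0,n_L\}$. The following holds for almost every $(X,Y)$ when $m\ge n_0$.

**Assumption 2.1.** $X$ has full row rank, and $W^*X$ has $d$ distinct positive singular values $\sigma_1,\dots,\sigma_d$.

Let $u_i$ be the corresponding left singular vectors. For $S\subset\{1,\dots,d\}$, put
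$$W_S=\sum_{i\in S}u_iu_i^TW^* .$$
The loss of this predictor exceeds the minimum by $\frac12\sum_{i\notin S}\sigma_i^2$. The matrices $W_S$ are the end-to-end matrices of the critical points [1, 5]. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue.

### 2.2. Block coordinate gradient descent

A step of BCGD replaces $W_\ell$ by $W_\ell-\eta_\ell\nabla_\ell\mathcal L$, where $\nabla_\ell$ is the gradient in $W_\ell$ at the current weights. A *sweep* performs these steps for $\ell=1,\dots,L$ (ascending order) or for $\ell=L,\dots,1$ (descending order). We use the ascending order unless stated otherwise.

Two learning rates are proposed in [18]. The optimal one is exact line search,
$$\eta_\ell=\frac{\|\nabla_\ell\mathcal L\|_F^2}{\|W_{L:\ell+1}(\nabla_\ell\mathcal L)W_{\ell-1:1}X\|_F^2}. \tag{2.1}$$
The conservative one is, for a fixed $\eta>0$,
$$\eta_\ell=\frac{\eta}{\|W_{L:\ell+1}\|^2\,\|W_{\ell-1:1}X\|^2}. \tag{2.2}$$
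A layer with zero gradient is left unchanged. For $L=2$, rule (2.1) gives the alternating steepest descent method of [20].

We will use an elementary fact about exact line search in the plane [2]. Let $x_1x_2\ne0$, and let $\kappa_1\ne\kappa_2$ be positive. Put $x_i^+=(1-\eta\kappa_i)x_i$, where $\eta$ minimizes $|x^+|$. Then $\eta$ lies strictly between $1/\kappa_1$ and $1/\kappa_2$, and $\sum_i\kappa_ix_ix_i^+=0$. Hence
$$x_1^+x_2^+\neq0,\qquad \frac{x_2^+}{x_1^+}=-\frac{\kappa_1}{\kappa_2}\,\frac{x_1}{x_2}. \tag{2.3}$$

### 2.3. Initialization

We say that a method has a **trap at $W_S$** if there is a nonempty open set of initializations from each of which the weights converge, at a linear rate, to a strict saddle with $W_{L:1}=W_S$. A Gaussian initialization of any variance falls into a given trap with positive probability.

## 3. Convergence Analysis

Our main result is the following.

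**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $S\subset\{1,\dots,d\}$ with $2\le|S|\le d-1$, and put $p=d-|S|$. If*
$$L\ge4p+8\qquad\text{and}\qquad n\ge\max\{n_0,n_L\}+2d,$$
*then BCGD with the optimal learning rate (2.1) has a trap at $W_S$.*

*Proof.* See Appendix B. ∎

There is no upper bound on the width or the depth, and no condition on the conditioning of $X$. Since $4p+8\le4d$, one architecture can contain all these traps.

**Corollary 3.2.** *Suppose Assumption 2.1 holds, $d\ge3$, $L\ge4d$ and $n\ge\max\{n_0,n_L\}+2d$. From a Gaussian initialization, BCGD with the optimal learning rate converges with positive probability to each of the $2^d-d-2$ non-optimal predictors $W_S$ with $|S|\ge2$.*

If $n_0=n_L$ and $XX^T=I$, the substitution $W_\ell\mapsto W_{L+1-\ell}^T$ exchanges the two orders and transposes the target. For such data, both statements also hold for descending BCGD.

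### 3.1. Constant learning rates and backtracking

A step satisfies the Armijo condition with constant $c$ if it lowers the loss by at least $c\,\eta_\ell\|\nabla_\ell\mathcal L\|_F^2$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, let $0<c<1/2$. For every sufficiently small $\eta>0$, BCGD with the constant learning rate $\eta$ has a trap at $W_S$ in which every step satisfies the Armijo condition with constant $c$. Consequently, Armijo backtracking with initial trial step $\eta$ has the same trap.*

*Proof.* See Appendix C. ∎

For any $C^2$ function and almost every constant learning rate, GD converges to strict saddles only from a null set [15, Theorem 7]. Theorem 3.3 therefore separates layer-wise from end-to-end training. It does not conflict with [13, 19], because the gradient of $\mathcal L$ is not globally Lipschitz and the trap depends on $\eta$.

### 3.2. A small network

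The failure requires neither great depth nor extreme parameters.

**Theorem 3.4.** *Let $n_0=n=n_L=2$, $X=I$, $Y=\operatorname{diag}(1,1/2)$ and $L\ge4$. Both ascending and descending BCGD with the optimal learning rate have a trap at $\operatorname{diag}(1,0)$. For the ascending order, a trap at the best rank-one predictor persists for all data sufficiently close to $(X,Y)$.*

*Proof.* See Section 4. ∎

### 3.3. When saddles are avoided

In a wide network, the traps are an effect of depth.

**Proposition 3.5.** *Let $L=2$ and $n\ge n_0+n_2$. For almost every initialization and any learning rates, every critical point at which the BCGD iterates accumulate is a global minimizer.*

*Proof.* Let $Z=[W_1,\,W_2^T]$ and $R=(W_2W_1X-Y)X^T$. A step multiplies $Z$ on the right by
$$\begin{pmatrix}I&0\\-\eta_1R&I\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}I&-\eta_2R^T\\0&I\end{pmatrix}.$$
Thus $\det(Z^TZ)$ is exactly conserved, and it is positive for almost every initialization. At an accumulation point, $W_2$ then has full row rank. If $\nabla_1\mathcal L=W_2^TR$ vanishes there, then $R=0$. ∎

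The traps also depend on the step sizes. The next statement adapts the argument of [13] to rule (2.2).

**Proposition 3.6.** *For any architecture and data, consider BCGD with the learning rate (2.2) and $0<\eta<1$. The initializations from which it converges to a strict saddle with $W_{L:1}X\ne0$ form a null set.*

*Proof.* See Appendix D. ∎

Thus replacing the conservative learning rate by the optimal one improves each individual step, but destroys saddle avoidance.

### 3.4. The dynamics near a saddle

Relabel the singular values so that $S=\{1,\dots,s\}$, and let $p=d-s$. BCGD is unaffected by an orthogonal change of output coordinates, and by restricting the data to an orthonormal basis of the row space of $X$. Using singular vectors with suitable signs, we may therefore assume that $X$ is an invertible $n_0\times n_0$ matrix and
$$Y=\begin{pmatrix}Y_0&0\\0&-T\end{pmatrix},\qquad T=\operatorname{diag}(y_1,\dots,y_p).$$
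Here the $y_t$ are the omitted singular values. The matrix $Y_0$ is $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$, padded with zeros to size $(n_L-p)\times(n_0-p)$.

Cut the network as $W_{L:1}X=GMF$, where
$$F=W_{j:1}X,\qquad M=W_{j+1},\qquad G=W_{L:j'},\qquad j'=j+2 .$$
We also allow a cut without a middle layer, with $M=I$ and $j'=j+1$. The layers $\ell\le j$ are called *lower*, and the layers $\ell\ge j'$ are called *upper*. Split off the last $p$ columns, and define
$$F=[F_0,\ \beta],\qquad G^T=[G_0^T,\ \alpha],\qquad r=G_0MF_0-Y_0,\qquad \xi=(r,\beta,\alpha).$$
With $C=G_0M$ and $\tilde C=(MF_0)^T$,
$$GMF-Y=\begin{pmatrix}r&C\beta\\(\tilde C\alpha)^T&T+\alpha^TM\beta\end{pmatrix}. \tag{3.1}$$
Up to a constant, the loss is $q+\frac12\|\alpha^TM\beta\|_F^2$, where
$$q=\tfrac12\big(\|r\|_F^2+\|C\beta\|_F^2+\|\tilde C\alpha\|_F^2\big)+\langle T,\alpha^TM\beta\rangle .$$
Every point with $\xi=0$ is therefore critical, with end-to-end matrix $W_S$.

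Each lower or upper layer has two Gram matrices:
$$\begin{aligned}
P_\ell&=W_{j:\ell+1}W_{j:\ell+1}^T,& K_\ell&=(W_{\ell-1:1}X)^TW_{\ell-1:1}X&&(\ell\le j),\\
P_\ell&=W_{\ell-1:j'}^TW_{\ell-1:j'},& K_\ell&=W_{L:\ell+1}W_{L:\ell+1}^T&&(\ell\ge j').
\end{aligned}$$
In particular, $P_j=P_{j'}=I$, $K_1=X^TX$ and $K_L=I$.

Fix a point $\theta^*$ with $\xi=0$, and freeze $F_0,M,G_0,P_\ell,K_\ell$ at their values there. Put
$$\Gamma=[\,C^Tr,\ \ C^TC\beta+M^T\alpha T\,],\qquad \tilde\Gamma=[\,\tilde C^Tr^T,\ \ \tilde C^T\tilde C\alpha+M\beta T\,].$$
The *limit steps* for lower, upper and middle layers change $\xi$ by, respectively,
$$[\Delta_0,\Delta\beta]=-\eta P_\ell\Gamma K_\ell,\qquad \Delta r=C\Delta_0,\qquad \eta=\frac{\langle\Gamma,P_\ell\Gamma K_\ell\rangle}{\|CP_\ell\Gamma K_\ell\|_F^2}; \tag{3.2}$$
$$[\Delta_0,\Delta\alpha]=-\eta P_\ell\tilde\Gamma K_\ell,\qquad \Delta r^T=\tilde C\Delta_0,\qquad \eta=\frac{\langle\tilde\Gamma,P_\ell\tilde\Gamma K_\ell\rangle}{\|\tilde CP_\ell\tilde\Gamma K_\ell\|_F^2}; \tag{3.3}$$
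$$\Delta r=-\eta\,G_0G_0^TrF_0^TF_0,\qquad \eta=\frac{\|G_0^TrF_0^T\|_F^2}{\|G_0G_0^TrF_0^TF_0\|_F^2}. \tag{3.4}$$
Their composition in ascending order is the *limit sweep* $\Phi$. It satisfies $\Phi(t\xi)=t\Phi(\xi)$ for $t\ne0$. It does not change when some $P_\ell$ or $K_\ell$ is multiplied by a positive number.

Given $\xi^*\ne0$, choose a complement of $\mathbb R\xi^*$ and a norm $|\cdot|_*$ on it. Write $\xi=\tau(\xi)\xi^*+w(\xi)$. We call
$$\mathcal C=\{\xi:\ \tau(\xi)\ne0,\ |w(\xi)|_*\le\delta|\tau(\xi)|\}$$
a **trapping cone** if the following hold for every $\xi\in\mathcal C$:

- no denominator vanishes during the sweep from $\xi$;
- $\Phi(\xi)$ lies in the interior of $\mathcal C$;
- $|\tau(\Phi(\xi))|<|\tau(\xi)|$.

These are strict inequalities on the compact set $\mathcal C\cap\{\tau=1\}$. *A trapping cone therefore remains trapping under small changes of the matrices in (3.2)–(3.4).*

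**Lemma 3.7.** *Suppose no denominator vanishes during the sweep from $\xi^*$, and $\Phi(\xi^*)=\rho\xi^*$ with $0<|\rho|<1$. Suppose the remaining eigenvalues of $D\Phi(\xi^*)$, counted with multiplicity, have modulus less than $|\rho|$. Then there are trapping cones around $\xi^*$ with arbitrarily small $\delta$.*

**Lemma 3.8.** *Suppose that $\theta\mapsto\xi$ is a submersion at $\theta^*$, that $q$ with frozen coefficients takes a negative value, and that $\Phi$ has a trapping cone. Then BCGD has a trap at $W_S$, and its open set can be taken arbitrarily close to $\theta^*$.*

Both lemmas remain true when the optimal learning rates are replaced by fixed numbers, in BCGD and in the limit steps.

*Proof.* See Appendix A. ∎

## 4. A Numerical Example

We prove Theorem 3.4 by an exact computation. Changing the sign of one output, take $Y=\operatorname{diag}(1,-1/2)$, so that $Y_0=1$ and $T=1/2$. Let $\theta^*$ consist of
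$$W_1=\begin{pmatrix}1&0\\-7&4\end{pmatrix},\quad W_2=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad W_3=\frac1{\sqrt{21}}\begin{pmatrix}1&4\\0&0\end{pmatrix},\quad W_L=\begin{pmatrix}\sqrt{21}&7\\0&14\end{pmatrix},$$
with $W_\ell=I$ for $3<\ell<L$. Cut at $j=2$ without a middle layer. Then $\xi=0$. Since $W_1$ and $W_L$ are invertible, $F$ and $G$ can be varied freely, and $\xi$ is a submersion.

### 4.1. The limit sweep

Let $R=\begin{pmatrix}1&4\\0&4\end{pmatrix}$. We change hidden coordinates, replacing $F$ by $RF$ and $G$ by $GR^{-1}$. Formulas (3.2) and (3.3) remain valid with $RP_\ell R^T$ in the lower layers and $R^{-T}P_\ell R^{-1}$ in the upper layers. Now $C=\tilde C=(1,0)$, and
$$q=\tfrac12(r^2+\alpha_1^2+\beta_1^2)+\tfrac12(\alpha_1\beta_1+\alpha_2\beta_2)$$
takes negative values. Up to positive factors, $P_1$ and all $P_\ell$ with $\ell\ge4$ equal $e_1e_1^T$, and
$$P_2e_2=\binom11,\quad K_2e_2=\binom{-7/4}{1},\quad P_3=\begin{pmatrix}1&-1\\-1&17/16\end{pmatrix},\quad K_3=\dots=K_{L-1}=K:=\begin{pmatrix}5/14&1/2\\1/2&1\end{pmatrix}.$$
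Let $(a,\lambda,b)=(\alpha_1,\,8\alpha_2/65,\,\beta_2)$ at the start of a sweep.

*Layer 1* sets $r=0$ and $\beta_1=-a/2$.

*Layer 2* sees $\Gamma=\frac12\alpha_2e_2e_2^T$. It produces $r=7\lambda/4$, $\beta_1=-a/2-\lambda$ and $\beta_2=b-\lambda$.

*Layer 3* sees
$$\tilde\Gamma=\begin{pmatrix}r&g_1\\0&g_2\end{pmatrix},\qquad g_1=\frac{3a}4-\frac\lambda2,\qquad g_2=\frac{b-\lambda}2 .$$
Put $x=g_2-g_1=b/2-3a/4$ and $w=(r,-x)$. Then $\Delta\alpha_2=-\mathcal N\mathcal S/\mathcal D$, where
$$\mathcal N=wKw^T+\frac{g_2^2}{16},\qquad \mathcal D=|wK|^2,\qquad \mathcal S=x-\frac r2+\frac{g_2}{16}.$$

*Layers $4,\dots,L$* change only $r$ and $\alpha_1$. The last of them sets $r=0$ and $\alpha_1=-\beta_1/2$.

Hence $\Phi$ depends only on $(a,\lambda,b)$, and it acts on these coordinates by
$$a^+=\frac a4+\frac\lambda2,\qquad \lambda^+=\lambda-\frac8{65}\frac{\mathcal N\mathcal S}{\mathcal D},\qquad b^+=b-\lambda. \tag{4.1}$$

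### 4.2. An attracting direction

At $(a,\lambda,b)=(1,1,4)$ we have $wK=(0,-3/8)$ and $(\mathcal N,\mathcal D,\mathcal S)=(39/64,\,9/64,\,15/32)$. For $L=4$, the sweep is as follows.

| | $r$ | $\beta_1$ | $\beta_2$ | $\alpha_1$ | $\alpha_2$ | $q$ |
|---|---|---|---|---|---|---|
| $\xi^*$ | 0 | −2 | 4 | 1 | 65/8 | 71/4 |
| after layer 1 | 0 | −1/2 | 4 | 1 | 65/8 | 133/8 |
| after layer 2 | 7/4 | −3/2 | 3 | 1 | 65/8 | 467/32 |
| after layer 3 | 7/4 | −3/2 | 3 | 21/8 | 195/32 | 1699/128 |
| after layer 4 | 0 | −3/2 | 3 | 3/4 | 195/32 | 639/64 |

Thus $\Phi(\xi^*)=\frac34\xi^*$, and no denominator vanishes.

For $L>4$, the additional layers perform exact line search on $(r,\alpha_1+\beta_1/2)$ with preconditioner $K$. They start from $(7/4,15/8)$, which is not an eigenvector of $K$. By (2.3), applied in an eigenbasis of $K$, this vector stays nonzero until layer $L$. The same conclusions follow.

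At $\xi^*$,
$$d\mathcal N=\tfrac34dx+\tfrac3{16}dg_2,\qquad d\mathcal D=\tfrac34\big(dx-\tfrac12dr\big),\qquad d\mathcal S=dx-\tfrac12dr+\tfrac1{16}dg_2 .$$
This gives $d\log(\mathcal N\mathcal S/\mathcal D)=(288\,da+503\,d\lambda-149\,db)/195$. The Jacobian of (4.1) is therefore
$$\begin{pmatrix}1/4&1/2&0\\-288/780&277/780&149/780\\0&-1&1\end{pmatrix},$$
with characteristic polynomial
$$\Big(\zeta-\frac34\Big)\Big(\zeta^2-\frac{667}{780}\zeta+\frac{167}{390}\Big).$$
The quadratic factor has non-real roots of modulus $\sqrt{167/390}<3/4$. The other two eigenvalues of $D\Phi(\xi^*)$ are zero. Lemmas 3.7 and 3.8 give the trap, and transposition gives the descending case.

For nearby data, the reduced triple $(X,Y_0,T)$ can be chosen close to $(I,1,1/2)$. Replace $W_1$ by $Y_0W_1X^{-1}$ to restore $\xi=0$. The cone remains trapping, so Lemma 3.8 applies again. This proves Theorem 3.4. ∎

## 5. Conclusion

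We showed that layer-wise training with the optimal learning rate does not converge almost surely to a global minimum of a deep linear network. For generic data and sufficient depth, every non-optimal critical predictor of rank at least two attracts an open set, however wide the network is. Constant learning rates and backtracking have such traps too. The traps consist of strict saddles, and the conservative learning rate avoids them.

Our results establish positive probability only. We give no lower bound on that probability, and the open sets in Theorem 3.1 may be very small. Orthogonal initializations form a null set and are not covered. It also remains open whether the conservative learning rate avoids the non-strict saddles.

## Appendix A. Proofs of Lemmas 3.7 and 3.8

**Proof of Lemma 3.7.** Homogeneity gives $D\Phi(\xi^*)\xi^*=\rho\xi^*$. The map $J$ induced by $D\Phi(\xi^*)$ on the quotient by $\mathbb R\xi^*$ has spectral radius less than $|\rho|$. Identify the quotient with a complement, and choose a norm in which $J$ has operator norm less than $|\rho|$. Since $\Phi$ is smooth near $\xi^*$,
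$$\tau(\Phi(\xi^*+w))=\rho+O(|w|_*),\qquad w(\Phi(\xi^*+w))=Jw+O(|w|_*^2).$$
All three conditions hold for small $\delta$. ∎

**Proof of Lemma 3.8.** As $\theta\to\theta^*$, differentiating the loss with the help of (3.1) gives
$$\nabla_F\mathcal L=\Gamma+o(|\xi|),\qquad \nabla_{G^T}\mathcal L=\tilde\Gamma+o(|\xi|),\qquad \nabla_M\mathcal L=G_0^TrF_0^T+o(|\xi|),$$
with frozen coefficients on the right.

A step on a lower layer changes $F$ by exactly $-\eta_\ell P_\ell(\nabla_F\mathcal L)K_\ell$, with the current Gram matrices. It changes $r$ by $G_0M\Delta F_0$. The learning rate (2.1) equals
$$\frac{\langle\nabla_F\mathcal L,\,P_\ell(\nabla_F\mathcal L)K_\ell\rangle}{\|GMP_\ell(\nabla_F\mathcal L)K_\ell\|_F^2},\qquad\text{and}\qquad GM\to\binom C0 .$$
This leads to (3.2). Transposition leads to (3.3), and the same computation for $M$ leads to (3.4).

Along a limit sweep starting at $\xi\in\mathcal C$, all denominators are bounded below by a fixed multiple of $|\xi|^2$. By induction on the steps, the actual learning rates are bounded, and one actual sweep $\theta\mapsto\theta^+$ satisfies
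$$\xi(\theta^+)=\Phi(\xi(\theta))+o(|\xi(\theta)|)$$
uniformly as $\theta\to\theta^*$ with $\xi(\theta)\in\mathcal C$.

Write $\tau(\theta)$ for $\tau(\xi(\theta))$. By compactness, there are $\varepsilon>0$, $c_1>0$ and $\rho'<1$ such that $|\theta-\theta^*|<\varepsilon$ and $\xi(\theta)\in\mathcal C$ imply
$$\xi(\theta^+)\in\operatorname{int}\mathcal C,\qquad |\tau(\theta^+)|\le\rho'|\tau(\theta)|.$$
Moreover, all iterates of that sweep lie within $c_1|\tau(\theta)|$ of $\theta$. Therefore the open set
$$\mathcal U=\Big\{\theta:\ \xi(\theta)\in\operatorname{int}\mathcal C,\ \ |\theta-\theta^*|+\frac{c_1}{1-\rho'}|\tau(\theta)|<\varepsilon\Big\}$$
is mapped into itself. It is nonempty because $\xi$ is a submersion. Its orbits converge linearly to points with $\xi=0$ within distance $\varepsilon$ of $\theta^*$.

The Hessian of $\mathcal L$ at $\theta^*$ is the pullback of the Hessian of $q$ by a surjective linear map, so it has a negative eigenvalue. For small $\varepsilon$, this holds at all the limit points.

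With fixed learning rates the proof is the same, and no denominators occur. ∎

## Appendix B. Proof of Theorem 3.1

We first show that, in a wide network, the Gram matrices can be prescribed almost freely.

**Lemma B.1.** *Let $j\ge2$, and let $X$ be an invertible $k\times k$ matrix. Let $V\subset\mathbb R^n$ be a subspace with $\dim V+k\le n$, and let $F\in\mathbb R^{n\times k}$ have range in $V$. Let $P_1,\dots,P_{j-1}$ be positive semidefinite with range $V$, and let $K_2,\dots,K_j$ be positive definite. For all sufficiently large $c_2,\dots,c_j$, there are weights of width $n$ with $W_{j:1}X=F$ and*
$$W_{j:\ell+1}W_{j:\ell+1}^T=P_\ell\quad(\ell<j),\qquad (W_{\ell-1:1}X)^TW_{\ell-1:1}X=c_\ell K_\ell\quad(\ell\ge2).$$

*Proof.* Write $P_\ell=A_\ell A_\ell^T$, where $A_\ell$ has full column rank. For large $c_{\ell+1}$, the matrix
$$H_\ell=\big(c_{\ell+1}K_{\ell+1}-(A_\ell^\dagger F)^TA_\ell^\dagger F\big)^{1/2}$$
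is defined and invertible. With $1<\ell<j$ in the middle formula, set
$$W_1=\begin{pmatrix}A_1^\dagger F\\H_1\\0\end{pmatrix}X^{-1},\qquad W_\ell=\operatorname{diag}\big(A_\ell^\dagger A_{\ell-1},\,H_\ell H_{\ell-1}^{-1},\,0\big),\qquad W_j=[A_{j-1},0,0].$$
Each $A_\ell A_\ell^\dagger$ is the identity on $V$. Hence, for $\ell<j$, we have $W_{j:\ell+1}=[A_\ell,0,0]$, and $W_{\ell:1}X$ has the blocks $A_\ell^\dagger F$, $H_\ell$, $0$. The claims follow. ∎

We now design a limit sweep using positive *semi*definite Gram matrices, and realize it afterwards. Until Step 7, assume $n_0\ge n_L$.

**Step 1: the base point.** Put $j=L-4p-3\ge5$ and $N=n-s$. Let $E\in\mathbb R^{n\times s}$ consist of the first $s$ columns of the identity, and let $\Lambda=\operatorname{diag}(1,\dots,N)$. Take
$$F_0=EY_0,\qquad G_0=\Sigma E^T,\qquad M=\operatorname{diag}(\Sigma^{-1},\Lambda),\qquad \alpha=\beta=0 .$$
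Then $r=0$ and $C=E^T$, and $\tilde C$ is $E^T$ padded with zero rows. Denote the first $s$ rows of $\alpha,\beta$ by $\alpha^0,\beta^0$, and the remaining rows by $\alpha',\beta'$. The form $q$ is negative when $r,\alpha^0,\beta^0$ vanish and $\alpha'=-\beta'\ne0$.

**Step 2: a zigzag that sets the learning rates.** For $v\in\mathbb R^N$, let $U_v=\binom{I_s}{ve_1^T}$. In the layers $\ell\ge5$ other than $j+1$, we take $K_\ell$ diagonal. Let $K'_\ell$ denote its last $p\times p$ block. We choose the following.

| layers | $P_\ell$ | $K'_\ell$ |
|---|---|---|
| $5\le\ell<j$ | $EE^T$ | $0$ |
| $j$ | $I$ | $I$ |
| $j+2$ | $I$ | $2I$ |
| the next $4p$, four for each $t=1,\dots,p$ | $U_v\Theta U_v^T$ | $e_te_t^T$ |
| $L$ | $E\Theta_LE^T$ | $I$ |

The vectors $v$ and the positive diagonal matrices $\Theta$ are chosen in Step 4. For $\ell<L$, the first two diagonal entries of $K_\ell$ are free, and all diagonal entries not yet specified equal $1$. In the last layer, $K_L=I$ and $\Theta_L=\operatorname{diag}(*,*,2,\dots,2)$, with two free entries.

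Suppose $\alpha=\beta=0$, and the only nonzero entries of $r$ are $x_1=r_{11}$ and $x_2=r_{22}$. Each of these layers preserves this form. It performs the planar step (2.3) with $\kappa_i=(P_\ell)_{ii}(K_\ell)_{ii}$. The middle layer does the same with $\kappa_i=\sigma_i^4$, and these two numbers are distinct.

Start before layer 5 from $r=D:=\operatorname{diag}(2,1,0,\dots)$. Choose the free entries successively so that the following hold.

- The ratio $\kappa_1/\kappa_2$ equals $2$ for $\ell<L$, and equals a parameter $\mu>1$ for $\ell=L$.
- The line search returns $\eta=1$. This is achieved by scaling $\kappa_1$ and $\kappa_2$ together.

Let $\xi^*$ be the state after layer $L$. Its entries $x_1,x_2$ are nonzero, and $x_2/x_1$ is a nonzero constant times $\mu$, by (2.3). The numbers $\omega_i=1-(\Theta_L)_{ii}$ are all nonzero, for $i=1,2$ again by (2.3). *Neither $\xi^*$ nor the $\omega_i$ depend on the choices of $v$ and $\Theta$.*

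**Step 3: four layers that restart the zigzag.** In layers $1,\dots,4$, take $P_\ell=EQ_\ell E^T$. Such a step leaves $\alpha$ and $\beta'$ unchanged. It acts on the $s\times n_0$ matrix
$$\Gamma^0=E^T\Gamma=[\,r,\ \beta^0+\Sigma^{-1}\alpha^0T\,]$$
by $\Gamma^0\mapsto\Gamma^0-\eta Q_\ell\Gamma^0K_\ell$, where $\eta$ minimizes the Frobenius norm of the result. If $Q_\ell$ and $K_\ell$ are orthogonal projections, then $\eta=1$.

Let $\Pi_{(a,b)}$ be the orthogonal projection onto $(a,b,0,\dots,0)^T$, in the appropriate dimension. Take
$$\begin{aligned}
(Q_1,K_1)&=(e_1e_1^T,\ X^TX),& (Q_2,K_2)&=(I-\Pi_{(4,1)},\ I),\\
(Q_3,K_3)&=(I,\ I-\Pi_{(2,-1)}),& (Q_4,K_4)&=(\Pi_{(1,1)},\ \Pi_{(1,-2)}).
\end{aligned}$$
Layers 2 and 3 map $\Gamma^0$ to $\Pi_{(4,1)}\Gamma^0\Pi_{(2,-1)}$. Up to zero padding, this is a multiple of $\begin{pmatrix}8&-4\\2&-1\end{pmatrix}$. Layer 4 maps the latter matrix to
$$\begin{pmatrix}8&-4\\2&-1\end{pmatrix}-2\begin{pmatrix}1&-2\\1&-2\end{pmatrix}=\begin{pmatrix}6&0\\0&3\end{pmatrix}.$$
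Thus, after layer 4,
$$r=\psi(\xi)D,\qquad \beta^0=-\Sigma^{-1}\alpha^0T, \tag{B.1}$$
for a scalar function $\psi$.

We check that these steps are nondegenerate at $\xi^*$. The denominator in layer 1 is nonzero. That layer produces $\Gamma^0=x_1e_1w^T+x_2e_2e_2^T$, where $w$ is the component of $e_1$ orthogonal to $K_1e_1$. The denominators in layers 2–4 and the number $\psi(\xi^*)$ are nonzero provided that

- $x_1w-4x_2e_2\ne0$, and
- $4x_1w+x_2e_2$ is neither a multiple of, nor orthogonal to, $(2,-1,0,\dots)^T$.

This excludes at most three values of $x_2/x_1$. Fix $\mu$ so as to avoid them.

Now $\Phi(\xi^*)=\rho\xi^*$ with $\rho=\psi(\xi^*)\ne0$. Along this orbit $\alpha=0$ and $\beta'=0$, and every step strictly decreases $\|\Gamma^0\|_F$. Hence $|\rho|<1$. The number $\rho$ does not depend on $v$ and $\Theta$.

Let $\mathcal R=\{\alpha=\beta=0\}$. By (B.1), $\Phi$ maps a neighborhood of $\xi^*$ in $\mathcal R$ into $\mathbb R\xi^*$. The eigenvalues of $D\Phi(\xi^*)$ are therefore $\rho$, some zeros, and the eigenvalues of the induced linear map $\mathcal T$ on $(\alpha,\beta)$. It remains to make the spectral radius of $\mathcal T$ less than $|\rho|$.

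**Step 4: the feedback.** From layer 5 on, each increment of $(\alpha,\beta)$ is $\eta$ times a linear function of $(\alpha,\beta)$. That function vanishes on the orbit. We may therefore compute $\mathcal T$ with $\eta=1$.

The $p$ columns evolve independently. Fix a column $t$ and drop its index. Put
$$y=y_t,\qquad \vartheta_i=y/\sigma_i,\qquad \nu_k=yk .$$
By Assumption 2.1, $\vartheta_i^2\ne1$.

By (B.1), the old value of $\beta^0$ is overwritten by $\beta^0_i=-\vartheta_i\alpha^0_i$. It contributes only zero eigenvalues. Layer $j$ leaves the new $\beta^0$ unchanged and sets
$$\beta'^+=\beta'-y\Lambda\alpha' .$$

In the upper layers, the relevant column of $\tilde\Gamma$ is $(\gamma,g)$, where
$$\gamma_i=\alpha^0_i+\vartheta_i\beta^0_i,\qquad g=y\Lambda\beta'^+ .$$
The vector $g$ stays fixed in these layers. For a small $\epsilon>0$, use the coordinates
$$z_i=(1-\vartheta_i^2)\alpha^0_i/\epsilon,\qquad \hat\gamma=\gamma/\epsilon .$$
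On entering the upper layers, $\hat\gamma=z$. Layer $j+2$ gives $\hat\gamma=-z$ and $\Delta\alpha'=-2g$.

A layer assigned to column $t$ acts by
$$\Delta\gamma=\Delta\alpha^0=-\Theta(\gamma+e_1v^Tg),\qquad \Delta\alpha'=v\,\Delta\gamma_1 .$$
Let $f,h\in\mathbb R^N$ and $B=\operatorname{diag}(b_1,\dots,b_s)$ be parameters independent of $\epsilon$. Write $\hat z=z+e_1f^Tg$, and let $\mathbf 1\in\mathbb R^N$ be the vector of ones. Choose the four layers as follows.

| $\Theta$ | $v$ | resulting $\hat\gamma$ | $\Delta\alpha'$ |
|---|---|---|---|
| $2I$ | $-\epsilon f/2$ | $\hat z$ | $O(\epsilon^2)$ |
| $\epsilon^{-3}I$ | $-\epsilon^2\mathbf 1$ | $-\epsilon^{-3}(\hat z+O(\epsilon))$ | $\mathbf 1\hat z_1+O(\epsilon)$ |
| $I-\epsilon^3B$ | $0$ | $-B\hat z+O(\epsilon)$ | $0$ |
| $2I$ | $-\epsilon h/2$ | $B\hat z+e_1h^Tg+O(\epsilon)$ | $O(\epsilon^2)$ |

The error terms are linear maps of $(z,g)$ with norms of the stated order. All four matrices $\Theta$ are positive for small $\epsilon$. Finally, layer $L$ multiplies $\hat\gamma_i$ by $\omega_i$.

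The new $\alpha^0_i$ equals $\vartheta_i^2\alpha^0_i$ plus the final value of $\gamma_i$. Hence
$$z_i^+=\vartheta_i^2z_i+(1-\vartheta_i^2)\,\omega_i\,(B\hat z+e_1h^Tg)_i+O(\epsilon).$$
Choose
$$b_i=-\frac{\vartheta_i^2}{(1-\vartheta_i^2)\,\omega_i},\qquad\text{and put}\qquad \tilde h=(1-\vartheta_1^2)\,\omega_1h-\vartheta_1^2f .$$
The pair $(f,\tilde h)$ can be prescribed arbitrarily. As $\epsilon\to0$, the map on $(\beta',\alpha',z)$ converges to the map given by $z_i^+=0$ for $i\ge2$, and
$$\beta'^+=\beta'-y\Lambda\alpha',\qquad \alpha'^+=\alpha'-2g+\mathbf 1\,(z_1+f^Tg),\qquad z_1^+=\tilde h^Tg. \tag{B.2}$$
So $z_1$ stores one number from the preceding sweep.

**Step 5: pole placement.** Regard $z_1+f^Tg$ in (B.2) as an input. Without it, the characteristic polynomial is $\zeta\prod_{k=1}^N\chi_k(\zeta)$, where
$$\chi_k(\zeta)=(\zeta-1)^2-2\nu_k^2\zeta .$$
The response to a unit input at frequency $\zeta$ solves
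$$(\zeta-1)\beta'_k=-\nu_k\alpha'_k,\qquad (\zeta-1)\alpha'_k=1-2g_k,\qquad g_k=\zeta\nu_k\beta'_k,\qquad \zeta z_1=\tilde h^Tg .$$
This gives $g_k=-\zeta\nu_k^2/\chi_k(\zeta)$. The feedback is a rank-one perturbation. By the matrix determinant lemma, the characteristic polynomial of (B.2) is
$$\zeta\prod_{k=1}^N\chi_k(\zeta)\cdot\Big(1+\sum_{k=1}^N\frac{\nu_k^2\,(f_k\zeta+\tilde h_k)}{\chi_k(\zeta)}\Big).$$

The $\chi_k$ are pairwise coprime: a common root of two of them would be $0$, but $\chi_k(0)=1$. By partial fractions, we can choose real $f,\tilde h$ so that the last factor equals $\zeta^{2N}/\prod_k\chi_k(\zeta)$. Then (B.2) is nilpotent.

Make this choice for every column $t$. The spectral radius of $\mathcal T$ then tends to zero with $\epsilon$, while $\rho$ does not depend on $\epsilon$. Fix a small $\epsilon$. Lemma 3.7 provides a trapping cone.

**Step 6: realization.** For $\ell<j$, the ranges of the $P_\ell$ lie in $V_-=\operatorname{range}E$. For $\ell>j+2$, they lie in the subspace $V_+$ spanned by $V_-$ and by the vectors $\mathbf 1,f,h$ of all $p$ columns, placed in the last $N$ coordinates. We have
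$$\dim V_-=s,\qquad \dim V_+\le s+2p+1\le2d-1 .$$

Add to each of these $P_\ell$ a small positive multiple of the projection onto $V_-$ or $V_+$, respectively. Add a small positive multiple of $I$ to each $K_\ell$ other than $K_1$ and $K_L$. The cone remains trapping.

By the assumption on $n$, Lemma B.1 realizes the lower Gram matrices and $F$, up to positive factors in the $K_\ell$. Applied to $G^T=W_{j+2}^T\cdots W_L^T$ with $X=I_{n_L}$, it realizes the upper Gram matrices and $G$ in the same sense. Put $W_{j+1}=M$. The resulting point $\theta^*$ has the required limit sweep.

Since $K_j$ and $K_{j+2}$ are positive definite, $F$ and $G$ can be varied freely through $W_j$ and $W_{j+2}$. Since $C$ has full row rank, $\xi$ is a submersion. Lemma 3.8 gives the trap.

**Step 7: the case $n_L>n_0$.** Use the same construction with $F_0=E\Sigma$, and with $G_0$ equal to $\Sigma E^T$ padded by $n_L-d$ zero rows. The corresponding additional rows of $r$ vanish on the orbit. They are neither seen nor changed by the lower and middle layers. They enter the upper learning rates only quadratically.

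Layer $j+2$ multiplies these rows by $1-\eta$, where $\eta=1$ on the orbit. So $D\Phi(\xi^*)$ still maps $\mathcal R$ into $\mathbb R\xi^*$, and $\mathcal T$ is unchanged. The map $\xi$ is a submersion because $MF_0$ has full column rank. The rest of the proof is the same. ∎

## Appendix C. Proof of Theorem 3.3

In the limit sweep of Steps 1–5, replace each learning rate by its value $\eta_\ell^*$ on the orbit of $\xi^*$. The resulting map is linear and has the same orbit. Identity (B.1) still holds, because layers 2–4 always had $\eta=1$. The map therefore sends $\mathcal R$ into $\mathbb R\xi^*$ and induces the same $\mathcal T$. By Lemma 3.7, it has arbitrarily thin trapping cones.

The loss is quadratic in each layer. A step therefore satisfies the Armijo condition exactly when its learning rate is at most $2(1-c)$ times the optimal one. The ratio of the two rates is $1$ on the orbit, and $2(1-c)>1$. So the inequality holds strictly on a thin cone. It survives the perturbation in Step 6. It also holds for the actual steps near $\theta^*$, since the actual optimal rates converge uniformly to their limits, as in Appendix A.

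Lemma B.1 multiplies $K_\ell$ by $c_\ell$, so we use the learning rates $\eta_\ell=\eta^*_\ell/c_\ell$, with $c_1=c_{j+1}=c_L=1$. Lemma 3.8 gives a trap for these constant rates. The other $c_\ell$ may be any sufficiently large numbers. Hence the geometric mean of the $\eta_\ell$ can be made equal to any sufficiently small $\eta$.

Finally, replace $W_\ell$ by $a_\ell W_\ell$, where $a_\ell=\sqrt{\eta/\eta_\ell}$. Since $\prod_\ell a_\ell=1$, this preserves the end-to-end matrix, the loss and the strict saddles. It carries BCGD with rates $\eta_\ell$ to BCGD with rates $a_\ell^2\eta_\ell=\eta$, and it preserves the Armijo condition. ∎

## Appendix D. Proof of Proposition 3.6

With the other layers fixed, a step is an affine map of $W_\ell$ whose linear part has eigenvalues in $[1-\eta,1]$. By Fubini's theorem, preimages of null sets under a sweep are null.

Let $\theta^*$ be a strict saddle with $W_{L:1}X\ne0$. The rates (2.2) are Lipschitz near $\theta^*$, and $\nabla\mathcal L(\theta^*)=0$. On a small ball around $\theta^*$, the sweep therefore differs from its linearization $J$ by a map with arbitrarily small Lipschitz constant. Here $J$ is computed with the constant rates $\eta_\ell(\theta^*)$.

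We use [13, Proposition 7]: if the step size of cyclic block gradient descent, multiplied by the supremum of the norms of the diagonal Hessian blocks, is less than one, then the Jacobian of a sweep at a strict saddle has an eigenvalue of modulus greater than one. After rescaling the blocks, $J$ is such a Jacobian for a quadratic function, with unit step and diagonal blocks of norm $\eta<1$.

Split the space into the unstable and center-stable subspaces of $J$, with adapted norms. Consider two orbits that remain in a small closed ball around $\theta^*$. Suppose the unstable component of their difference exceeds its center-stable component. Then this inequality persists, and the unstable component grows geometrically, which is impossible.

The closed set of points whose orbits remain in the ball thus meets each translate of the unstable subspace at most once, so it is null. The interiors of countably many such balls cover the saddles in question. Every orbit converging to one of these saddles eventually remains in one of the balls. Taking preimages completes the proof. ∎
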